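\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{The Optimal Loss in Strong Observability of GMMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Moitra learn mixtures of $k$ Gaussians with nearly optimal robustness by proving \emph{strong observability}: a fixed family of test functions, the Hermite moments, measures the total variation distance between two mixtures up to a factor $(2+\alpha+\beta)^{O_k(1)}$. Here $\alpha$ bounds the spread of the components and $\beta$ bounds their conditioning. We determine how far this factor can be improved. In high dimensions, and for $\alpha^2\gg\log(n\alpha\beta)$, \emph{every} family of $n$ test functions loses a factor $(\alpha^2\beta)^{2k-1}/\mathrm{poly}\log(n\alpha\beta)$, whichever norm is used to compare the measurements. Conversely, the first $4k-2$ Hermite moments lose only $O_k\big((\alpha^2\beta)^{2k-1}\big)$ in every dimension. So Hermite moments are optimal test functions up to logarithmic factors, and neither restriction on the mixture can be removed.
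\end{abstract}

\section{Introduction}

\subsection{Background}

Since Pearson \cite{Pea94}, the standard way to learn a Gaussian mixture has been to measure the expectations of some fixed functions and then look for a mixture that reproduces them. This plan underlies the polynomial time algorithms for a constant number of components \cite{KMV10,MV10}, as well as those that tolerate an $\eps$-fraction of corrupted samples \cite{LM21,BDJ22}. The robust algorithms first recover the components, and their error is $\eps^{\Omega_k(1)}$.

Liu and Moitra \cite{LM22} brought the error down to $\widetilde O(\eps)$ by passing directly from the measurements to total variation distance. Their comparison applies to mixtures whose components are close to each other and well conditioned. They arrange the first property by clustering the data, and they assume the second. Both restrictions could be artifacts of working with polynomials, which grow quickly and are insensitive to thin components. There are many other candidates, such as Fourier features, indicators of halfspaces or ellipsoids, and features computed by neural networks. This leads us to ask:

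\begin{quote}
{\em How accurately can a fixed family of test functions measure the total variation distance between Gaussian mixtures? Does any family do substantially better than the moments?}
\end{quote}

\subsection{Observability}

We start with the class of mixtures considered in \cite{LM22}. Throughout, $\alpha\ge1$ and $\beta\ge2$.

\begin{definition}[Regular Form]
A Gaussian $N(\mu,I+\Sigma)$ on $\R^d$ is $(\alpha,\beta)$-regular if
\[
\norm{\mu}\le\alpha,\qquad \norm{\Sigma}_F\le\alpha,\qquad \beta^{-1}I\preceq I+\Sigma\preceq\beta I .
\]
A mixture is $(\alpha,\beta)$-regular if each of its components is.
\end{definition}

For test functions $F=(f_1,\dots,f_n)$, let $F(\M)\in\R^n$ be the vector of their expectations under $\M$.

\begin{definition}[Loss]\label{def:loss}
The family $F$ observes $(\alpha,\beta)$-regular $k$-mixtures with loss $D$ if there is a norm $\norm{\cdot}_*$ on $\R^n$ such that any two $(\alpha,\beta)$-regular mixtures of at most $k$ Gaussians satisfy
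\[
D^{-1}\,\TV(\M,\M')\le\norm{F(\M)-F(\M')}_*\le\TV(\M,\M') .
\]
\end{definition}

Strong observability in the sense of \cite{LM22} is the case where the norm is a multiple of $\ell_1$ and $D$ is polylogarithmic. The loss is the factor by which errors in the measurements can be amplified. For the Hermite moments, \cite[Theorem 5.1]{LM22} bounds this amplification by $(2+\alpha+\beta)^{C(k)}$. The exponent is not specified, and the proof uses a number of moments that is exponential in $k$.

\subsubsection{Comparison to Identifiability}
Lower bounds for parameter learning come from two mixtures that are close as distributions but have different components. Such a pair tells us nothing about the loss. In fact no single pair does, because one indicator function measures its distance exactly. We need many pairs, each far apart, such that no small family of test functions does well on all of them.

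\subsection{Our Results and Techniques}

Our main result is a lower bound for arbitrary test functions. They may be unbounded and hard to compute, and they may depend on $k,d,\alpha,\beta$.

\begin{theorem}[Informal, see Theorem \ref{thm:lower}]
Let $k$ be a constant and $\Lambda=\log(n\alpha\beta)$, and assume $\alpha^2\gg\Lambda$. If $d\ge\alpha^{8k}$, then every family of $n$ test functions has loss
\[
D\ \ge\ \Omega_k(1)\cdot\left(\frac{\alpha^2\beta}{\Lambda^{3}}\right)^{2k-1}.
\]
If only $d\ge\alpha^2$, then the loss is still at least $\Omega_k(1)\cdot(\alpha\beta/\Lambda^{3/2})^{2k-1}$.
\end{theorem}

We complement it with a sharp analysis of the Hermite moments, which shows that the exponents of both $\alpha$ and $\beta$ in the first bound are correct.

\begin{theorem}[Informal, see Theorem \ref{thm:upper}]
In every dimension, the Hermite moments of degree at most $4k-2$ have loss $O_k\big((\alpha^2\beta)^{2k-1}\big)$.
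\end{theorem}

The degree $4k-2$ cannot be lowered. We draw two consequences in Section \ref{sec:consequences}.
\begin{itemize}
\item \textbf{Observability fails without clustering.} Even for single Gaussians with covariance between $I/2$ and $2I$, loss $d^{o(1)}$ requires $\exp(d^{1/3-o(1)})$ test functions.
\item \textbf{Observability fails without conditioning.} Once $\beta$ is about $\eps^{-1/(2k-1)}$, two mixtures at constant distance have measurements that differ by less than the error that $\eps$-corruption forces.
\end{itemize}

The lower bound starts from the fact that the expectation of any test function solves the heat equation in the mean and covariance. We deduce that in a random direction, a family with $n$ members behaves like a bounded polynomial of degree about $\log n$. Bernstein's inequality then shows that it cannot be much more sensitive than the moments are. For the upper bound, the new tool is a random complex point at which all of the parameters of the mixture take real values. It lets us count sign changes in one dimension and draw dimension-free conclusions in Frobenius norm.

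\begin{remark}
The lower bound concerns test functions that are fixed in advance. It does not rule out learning algorithms that choose them after seeing the data. We do not determine the right power of $\Lambda$, or the exponent of $\alpha$ when $d<\alpha^{8k}$. Our upper bound is for Gaussian mixtures, whereas \cite{LM22} also allows polynomial mixing weights.
\end{remark}

\subsection{Other Related Work}

For identity covariances and bounded means, Doss, Wu, Yang and Zhou \cite[Theorem 4.2]{DWYZ23} show that $2k-1$ moment tensors determine the Hellinger distance up to dimension-free constants, building on \cite{WY20}. Bui \cite{Bui26} studies an unknown common covariance, where $2k$ moments are needed. For unequal variances on the line, $4k-2$ moments identify the mixture \cite{KMV10,MV10}, and this number is sharp \cite[Corollary 6]{MWR27}. Fixed test functions for mixtures are also the subject of compressive learning \cite{KBGP18,GBKT21}, which analyzes random Fourier features. We know of no earlier lower bound on the loss that applies to every family of test functions.

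Our question is a form of dimension reduction in $L^1$, which is impossible for general point sets \cite{CS02,BC05}. Hiding a moment-matching pair in a random direction is due to Diakonikolas, Kane and Stewart \cite{DKS17}. It was extended to singular distributions in \cite{DKRS23}, and the smoothing effect of a random hyperplane also appears in \cite{KR11}. Dagan and Feldman \cite{DF20} use moment matching against non-adaptive statistical queries, and Lemma \ref{lem:move} plays a similar role here.

\section{Technical Overview}

\subsection{Problem Setup}

Test functions are Borel and are integrable under every $(\alpha,\beta)$-regular Gaussian. We assume nothing else about them. We say regular for $(\alpha,\beta)$-regular, and we identify distributions with their densities. An unmarked norm $\norm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix or tensor. For a signed measure, $\norm{\cdot}_1$ is the total mass of its absolute value. No implied constant depends on $d,n,\alpha$ or $\beta$.

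\subsection{Proof Overview}

\paragraph{The Hard Instance:} Let $s=2k-1$ and let $G_{v,t}$ be the centered Gaussian with variance $t$ in direction $v$ and variance $1$ in the orthogonal directions. An $s$-th finite difference of $G_{v,t}$ in $t$ is a multiple of the difference of two $k$-mixtures. We take both $t$ and the step size to be of order $1/\beta$, so that the two mixtures are at constant distance. Their measurements differ by roughly $\beta^{-s}$ times the $s$-th derivative of $t\mapsto F(G_{v,t})$. We want this derivative to be about $\alpha^{-2s}$ for a random $v$.

\paragraph{Smoothness in a Random Direction:} We write $G_{v,t}$ as an average of regular Gaussians that are thin on a whole subspace of dimension about $\alpha^2$. Averaging over a random hyperplane of this subspace smooths any function, and we gain a factor $1/\alpha$ for each derivative. This is only half of the exponent that we want. For $t\ge1$ we can do better: $F(N(\mu,I))$ must be almost harmonic in $\mu$, and this gains $1/\alpha^2$ for each derivative. We then use the weaker estimate with $2s$ derivatives to carry the stronger one down to $t\approx1/\beta$.

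\paragraph{The Matching Upper Bound:} The main step is that the Hermite moments of degree at most $4k-2$ control all of the others. On the line this follows from counting sign changes. In high dimensions, real projections do not suffice, since they see traces that can be far larger than Frobenius norms. Complex Gaussian projections see exactly the Frobenius norm, but they destroy the signs. We construct a projection with both properties. Finally we zoom in from scale $\alpha$ to scale $\beta^{-1/2}$, splitting the mixture into clusters as we go. Splitting costs a constant, and zooming costs $(\alpha\sqrt\beta)^{4k-2}$ in total.

\section{Preliminaries}

\subsection{Tensors and Polynomials}

For a homogeneous polynomial $h$ in $X=(X_1,\dots,X_d)$, let $\norm h$ be the Frobenius norm of its symmetric coefficient tensor. Symmetrizing a tensor does not increase its norm, so $\norm{hh'}\le\norm h\norm{h'}$. We write $\norm{\cdot}_{L^p}$ for the $L^p$ norm of a random variable, or of a function under the standard Gaussian density $\phi$. The following facts are standard (see \cite{Jan97}).

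\begin{fact}\label{fact:gauss}
Let $a,b\sim N(0,I)$ be independent.
\begin{enumerate}
\item A real polynomial $P$ of degree $j$ satisfies $\norm P_{L^p}\le(p-1)^{j/2}\norm P_{L^2}$ for $p\ge2$.
\item Any polynomial $P$ satisfies $\E|P(b)-\E P(b)|^2=\sum_{l\ge1}\norm{\E\nabla^lP(b)}^2/l!$.
\item If $h$ is real and homogeneous of degree $j$, then $\E|h(a+\ii b)|^2=2^jj!\norm h^2$. The real polynomial $H(x)=\E h(x+\ii b)$ satisfies $\norm H_{L^2}^2=j!\norm h^2$.
\end{enumerate}
\end{fact}

\subsection{Generating Functions}

A \emph{parameter} is a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ symmetric. Write $\mu(X)=\mu^TX$ and $\Sigma(X)=X^T\Sigma X$, and set
\[
|\theta|=\max\big(\norm\mu,\norm\Sigma^{1/2}\big).
\]
Then $|\theta-\theta'|$ is a metric. A \emph{$K$-combination} is a signed measure $\nu=\sum_{i=1}^Kc_i\delta_{\theta_i}$. Its Hermite moment polynomials $h_j=h_j(\nu)$ are defined by
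\begin{equation}\label{eq:gen}
\sum_{i=1}^Kc_i\,e^{\mu_i(X)y+\frac12\Sigma_i(X)y^2}=\sum_{j\ge0}h_j(X)\frac{y^j}{j!}.
\end{equation}
Each $h_j$ is homogeneous of degree $j$. \emph{Shrinking by $r$} replaces every $\theta_i$ by $(\mu_i/r,\Sigma_i/r^2)$. It divides $|\theta_i|$ by $r$ and $h_j$ by $r^j$.

If all $I+\Sigma_i$ are positive definite, we associate with $\nu$ the function $g=\sum_ic_iN(\mu_i,I+\Sigma_i)$. Then \eqref{eq:gen} equals $\int e^{y\,z\cdot X-y^2\norm X^2/2}g(z)\,dz$, so the coefficients of $h_j$ are the integrals against $g$ of Hermite polynomials of degree $j$. If also $I+\Sigma_i\prec2I$ for all $i$, then $q=g/\phi$ lies in $L^2$, and its Hermite component $q_j$ of degree $j$ satisfies
\begin{equation}\label{eq:parseval}
\norm{q_j}_{L^2}=\norm{h_j}/\sqrt{j!}.
\end{equation}

The upper bound uses two results from earlier work.

\begin{fact}[\cite{KMV10}]\label{fact:signs}
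A nonzero linear combination of $K$ Gaussian densities on $\R$ changes sign at most $2K-2$ times.
\end{fact}

This is proved there for distinct variances. The general case follows because sign changes survive small perturbations. For $S\subseteq[K]$, write $\nu_S=\sum_{i\in S}c_i\delta_{\theta_i}$.

\begin{fact}[{\cite[last claim of Section 5.3]{LM22}}]\label{fact:split}
For all $K,J$ and $\gamma>0$ there are $J',C$ such that the following holds in every dimension. Let $\nu$ be a $K$-combination with all $|\theta_i|\le1$, and suppose that $|\theta_i-\theta_l|\ge\gamma$ whenever $i\in S$ and $l\notin S$. Then
\[
\max_{j\le J}\norm{h_j(\nu_S)}\le C\max_{j\le J'}\norm{h_j(\nu)}.
\]
\end{fact}

This is their claim for constant weights, applied after shrinking by $2$ so that the Gaussians are $(1,2)$-regular.

\section{Lower Bound for Arbitrary Test Functions}\label{sec:lower}

The goal of this section is the following theorem.

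\begin{theorem}\label{thm:lower}
For every $k\ge1$ there is a constant $C_k$ such that the following holds. Let $\Lambda=\log(n\alpha\beta)$ and assume $C_k\Lambda\le\alpha^2\le d$. If $n$ test functions observe $(\alpha,\beta)$-regular $k$-mixtures on $\R^d$ with loss $D$, then
\[
D\ge\frac1{C_k}\left(\frac{\alpha\beta}{\Lambda^{3/2}}\right)^{2k-1}.
\]
If in addition $d\ge\alpha^{8k}$, then
\[
D\ge\frac1{C_k}\left(\frac{\alpha^2\beta}{\Lambda^{3}}\right)^{2k-1}.
\]
\end{theorem}

We will use the upper inequality in Definition \ref{def:loss} only for single Gaussians, in one of two forms:
\begin{align}
\norm{F(G)-F(G')}_*&\le1&&\text{for all regular Gaussians }G,G',\label{eq:bounded}\\
\norm{F(G)-F(G')}_*&\le\TV(G,G')&&\text{for all regular Gaussians }G,G'.\label{eq:lipschitz}
\end{align}
For the whole section we assume \eqref{eq:bounded} and $C_k\Lambda\le\alpha^2\le d$, and we adopt these conventions.
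\begin{itemize}
\item We subtract constants from the test functions so that $F(N(0,I))=0$. Then $\norm{F(G)}_*\le1$ for every regular $G$.
\item By Auerbach's lemma, we change basis in $\R^n$ so that $\max_i|w_i|\le\norm w_*\le\sum_i|w_i|$ for all $w$.
\item We set $s=2k-1$, $\delta=(\alpha^2\beta)^{-s}$, $L=\lceil\log_2(n/\delta)\rceil$ and $d_0=\lfloor\alpha^2/10\rfloor$. Since $L=O_k(\Lambda)$, taking $C_k$ large ensures that $e^{-\alpha^2/12}\le\delta$ and that $d_0/L$ exceeds any absolute constant we need.
\end{itemize}

\subsection{The Hard Instance}

For a unit vector $v$ and $t\in[1/\beta,2]$, the Gaussian $G_{v,t}=N(0,I+(t-1)vv^T)$ is regular. Let $t_i=(1+i/s)/\beta$ for $0\le i\le s$, and define
\[
\M_v=2^{1-s}\sum_{i\text{ even}}\binom si G_{v,t_i},\qquad \M_v'=2^{1-s}\sum_{i\text{ odd}}\binom si G_{v,t_i}.
\]
Each is a regular mixture of $k$ Gaussians. We write $\M_v-\M_v'=\int G_{v,t}\,d\lambda(t)$, where $\lambda$ gives mass $(-1)^i2^{1-s}\binom si$ to $t_i$. Then $\norm\lambda_1=2$. Since $\lambda$ is an $s$-th finite difference, every polynomial $p$ satisfies
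\begin{equation}\label{eq:diff}
\Big|\int p\,d\lambda\Big|\le\beta^{-s}\max_{[0,1]}|p^{(s)}|.
\end{equation}
In particular $\lambda$ annihilates polynomials of degree less than $s$. So the two mixtures have the same moments of degree at most $4k-3$.

\begin{claim}\label{claim:far}
The distance $\TV(\M_v,\M_v')$ is a positive constant $c_k$ that depends only on $k$.
\end{claim}
\begin{proof}
The distance is that between the projections onto $v$. After rescaling by $\sqrt\beta$ these depend only on $k$, and their difference has the nonzero Fourier transform $2^{1-s}e^{-x^2/2}(1-e^{-x^2/(2s)})^s$.
\end{proof}

It remains to prove that the measurements are close. Below, $v$ is uniform on the unit sphere.

\begin{proposition}\label{prop:close}
We have $\E_v\norm{F(\M_v)-F(\M_v')}_*\le O_k(1)\big(\Lambda^{3/2}/(\alpha\beta)\big)^s$. If \eqref{eq:lipschitz} holds and $d\ge\alpha^{8k}$, then the same expectation is at most $O_k(1)\big(\Lambda^3/(\alpha^2\beta)\big)^s$.
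\end{proposition}

\subsection{Reducing to Bounded Functions}

A Gaussian is an average of translates of a narrower one. However, we have no control over $F$ on distant translates, so we use a stopping time to avoid them. Let $B_u$ be a Brownian motion with covariance $uA$, let $\tau\le u_0$ be a stopping time, and suppose $\Gamma-u_0A\succ0$. For each $z$, the density of $N(x+B_u,\Gamma-uA)$ at $z$ is a bounded martingale on $[0,u_0]$. If $N(x,\Gamma)$ is regular, then optional stopping and Fubini's theorem give
\begin{equation}\label{eq:stop}
F(N(x,\Gamma))=\E\,F\big(N(x+B_\tau,\Gamma-\tau A)\big).
\end{equation}
When $N(0,\Gamma)$ is regular, define $\Phi_\Gamma(x)=F(N(x,\Gamma))$ for $\norm x\le\alpha$ and $\Phi_\Gamma(x)=0$ otherwise. Then $\norm{\Phi_\Gamma}_*\le1$ everywhere.

\begin{claim}\label{claim:truncate}
Let $0\preceq A\preceq2I$ have rank at most $d_0$. If $N(0,\Gamma)$ and $N(0,\Gamma+A)$ are regular, then
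\[
\norm{F(N(0,\Gamma+A))-\E_{x\sim N(0,A)}\Phi_\Gamma(x)}_*\le2\delta.
\]
\end{claim}
\begin{proof}
Apply \eqref{eq:stop} to $N(0,\Gamma+A)$, stopping at time $1$ or when $\norm{B_u}$ first reaches $\alpha$. Regular covariances form a convex set, so the stopped Gaussian is always regular. Its measurement equals $\Phi_\Gamma(B_1)$ unless $\max_{u\le1}\norm{B_u}\ge\alpha$, and in that case the two differ by at most $2$. By Doob's inequality, this event has probability at most
\[
e^{-\alpha^2/8}\,\E e^{\norm{B_1}^2/8}\le e^{-\alpha^2/8}\,2^{d_0/2}\le e^{-\alpha^2/12}\le\delta.\qedhere
\]
\end{proof}

\subsection{Matching Moments with Small Mass}

The next lemma replaces a signed mixture of Gaussians on the line by a measure of small mass on a long interval, without changing its low moments.

\begin{lemma}\label{lem:move}
Let $\nu$ be a finitely supported signed measure on $[b,\infty)$, let $\xi=\int N(0,t-b)\,d\nu(t)$, and let $R>0$. There is a signed measure $\xi'$ on $[-R,R]$ that has the same moments of degree $0,\dots,2L$ as $\xi$ and satisfies
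\[
\norm{\xi'}_1\le\sum_{j=0}^L\left(\frac{4L}R\right)^{2j}\Big|\int(t-b)^j\,d\nu\Big|.
\]
\end{lemma}
\begin{proof}
Let $p(y)=\sum_jp_jy^j$ have degree at most $2L$ and be bounded by $1$ on $[-R,R]$. Bernstein's bound on the growth of a polynomial in the complex plane gives
\[
|p(Rz)|\le\big(|z|+\sqrt{1+|z|^2}\big)^{2L}\le e^{2L|z|}.
\]
So $|p_0|\le1$, and Cauchy's estimate on $|z|=j/L$ gives $|p_{2j}|\le(eL/(jR))^{2j}$ for $j\ge1$. The odd moments of $\xi$ vanish and its moment of degree $2j$ is $(2j-1)!!\int(t-b)^jd\nu$. Since $(2j-1)!!\le(2j)^j$ and $2e^2\le16$, the sum in the statement bounds $|\int p\,d\xi|$. By Hahn--Banach, the functional $p\mapsto\int p\,d\xi$ extends to $C[-R,R]$ with the same norm. Let $\xi'$ be the measure that represents it.
\end{proof}

\subsection{Smoothing by a Random Hyperplane}

We now show that the averages of a bounded function over a random family of parallel hyperplanes behave like a polynomial of degree $2L$.

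\begin{lemma}\label{lem:hyperplane}
Let $f:\R^{d_0}\to[-1,1]$ be Borel, let $d_0\ge8L$ and $\rho\in[1/2,1]$, and let $v$ be a uniform unit vector in $\R^{d_0}$. Define $\psi_v(y)=\E_zf(yv+z)$, where $z\sim N(0,\rho(I-vv^T))$. If the moments of degree $0,\dots,2L$ of a signed measure $\zeta$ exist and vanish, then for an absolute constant $C_0$,
\[
\E_v\Big(\int\psi_v\,d\zeta\Big)^2\le\norm\zeta_1\int\left(\frac{C_0y^2}{\sqrt{d_0L}}\right)^Ld|\zeta|(y).
\]
\end{lemma}
\begin{proof}
After rescaling we may take $\rho=1$. Let $x=yv+z$ and $x'=y'v+z'$, with $z,z'$ independent given $v$. The law of $(x,x')$ is invariant under orthogonal maps. Hence the expectation of $f(x)f(x')$ given the Gram matrix of $x,x'$ is a function $\Theta$ of that matrix, where $|\Theta|\le1$ and $\Theta$ depends only on $f$. We extend $\Theta$ by zero to all symmetric $2\times2$ matrices. The Gram matrix is $V+aa^T$, where $a=(y,y')^T$ and $V$ is a Wishart matrix with $d_0-1$ degrees of freedom. Thus
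\[
\E_v\psi_v(y)\psi_v(y')=\Psi(aa^T),\qquad\text{where }\Psi(A)=\E\,\Theta(V+A).
\]
The density of $V$ is proportional to $\det(V)^{(d_0-4)/2}e^{-\mathrm{tr}(V)/2}$ on the positive definite cone. It has $L$ continuous and integrable derivatives, so $\Psi$ is $L$ times continuously differentiable. The Taylor polynomial of $\Psi$ at $0$ of degree $L-1$, evaluated at $aa^T$, has degree less than $2L$ in $y$. It therefore integrates to zero against $\zeta\otimes\zeta$.

To bound the remainder, let $e=a/\norm a$. Bartlett's decomposition gives $V=V_0+\chi\,ee^T$, where $\chi$ is chi-squared with $d_0-2$ degrees of freedom and is independent of $V_0$. Let $w$ be the density of $\chi$. Adding $u\,aa^T$ to $V$ shifts $\chi$ by $u\norm a^2$, so
\[
\Big|\frac{d^L}{du^L}\Psi(u\,aa^T)\Big|\le\norm a^{2L}\big\lVert w^{(L)}\big\rVert_1.
\]
Now $w$ is the $L$-fold convolution of a gamma density with scale $2$ and shape $(d_0-2)/(2L)\ge2$. That density is continuous and unimodal with height $O(\sqrt{L/d_0})$, so its derivative has $L^1$ norm $O(\sqrt{L/d_0})$. Putting one derivative on each factor gives $\lVert w^{(L)}\rVert_1\le O(\sqrt{L/d_0})^L$. After dividing by $L!$, the remainder is at most $O(\norm a^2/\sqrt{d_0L})^L$. We finish by using $\norm a^{2L}\le2^{L-1}(y^{2L}+y'^{2L})$ and integrating against $|\zeta|\otimes|\zeta|$.
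\end{proof}

Combining the two lemmas gives our first estimate. It applies to all variances down to $1/\beta$.

\begin{claim}\label{claim:thin}
There is an absolute constant $C_1$ such that every finitely supported signed measure $\nu$ on $[1/\beta,2]$ satisfies
\[
\E_v\norm{\int F(G_{v,t})\,d\nu(t)}_*\le2\sum_{j=0}^L\left(\frac{C_1L^{3/2}}\alpha\right)^j\Big|\int(t-1/\beta)^jd\nu\Big|+3\delta\norm\nu_1.
\]
\end{claim}
\begin{proof}
Draw a uniform subspace $W$ of dimension $d_0$ and then a uniform unit vector $v\in W$. We condition on $W$. Let $\Pi$ be the projection onto $W$, let $\rho=1-1/\beta$, and set
\[
\Gamma=I-\rho\Pi,\qquad A=\rho(\Pi-vv^T)+(t-1/\beta)vv^T.
\]
Then $N(0,\Gamma)$ is regular and $N(0,\Gamma+A)=G_{v,t}$. Note that $\Gamma$ does not depend on $v$. Put $\psi_v(y)=\E_z\Phi_\Gamma(yv+z)$ with $z\sim N(0,\rho(\Pi-vv^T))$, and put $\xi=\int N(0,t-1/\beta)\,d\nu(t)$. By Claim \ref{claim:truncate},
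\[
\norm{\int F(G_{v,t})\,d\nu-\int\psi_v\,d\xi}_*\le2\delta\norm\nu_1.
\]
Choose $R$ so that $C_0R^2/\sqrt{d_0L}=1/4$. Take $\xi'$ from Lemma \ref{lem:move} and let $\zeta=\xi-\xi'$. A centered Gaussian of variance at most $2$ has $\E y^{2L}\le(4L)^L$. Since $d_0/L$ is large, we get
\[
\int\left(\frac{C_0y^2}{\sqrt{d_0L}}\right)^Ld|\zeta|\le4^{-L}\big(\norm\nu_1+\norm{\xi'}_1\big).
\]
Apply Lemma \ref{lem:hyperplane} to each of the $n$ coordinates of $\Phi_\Gamma$ restricted to $W$, and sum. This gives
\[
\E_v\norm{\int\psi_v\,d\zeta}_*\le n2^{-L}\big(\norm\nu_1+\norm{\xi'}_1\big)\le\delta\big(\norm\nu_1+\norm{\xi'}_1\big).
\]
Also $\norm{\int\psi_v\,d\xi'}_*\le\norm{\xi'}_1$, because $\norm{\psi_v}_*\le1$. The three bounds add up to at most $2\norm{\xi'}_1+3\delta\norm\nu_1$. Finally, $(4L/R)^2=O(L^{3/2}/\alpha)$.
\end{proof}

\subsection{Approximate Harmonicity}

Our second estimate gains $1/\alpha^2$ in place of $1/\alpha$, but it applies only to variances of at least $1$.

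\begin{claim}\label{claim:thick}
Assume \eqref{eq:lipschitz} and $d\ge\alpha^{8k}$. Every finitely supported signed measure $\nu$ on $[1,2]$ satisfies
\[
\E_v\norm{\int F(G_{v,t})\,d\nu(t)}_*\le2\sum_{j=0}^L\left(\frac{8L}\alpha\right)^{2j}\Big|\int(t-1)^jd\nu\Big|+6\alpha^{-2s}\norm\nu_1.
\]
\end{claim}
\begin{proof}
Write $\Phi=\Phi_I$. For $\norm x<\alpha$, let $\tau_0$ be the time at which the standard Brownian motion $x+B_u$ reaches the sphere of radius $\alpha$, and let $U(x)=\E\Phi(x+B_{\tau_0})$. For $\norm x\ge\alpha$, let $U(x)=\Phi(x)$. Then $\norm U_*\le1$, and $U$ is harmonic inside the ball.

We first show that $U$ is close to $\Phi$. Let $\tau=\min(\tau_0,d^{-1/2})$. The Gaussian $N(x+B_\tau,(1-\tau)I)$ is regular, and by Pinsker's inequality it is within distance $\tau\sqrt d$ of $N(x+B_\tau,I)$. Since $\E\tau_0\le\alpha^2/d$, equations \eqref{eq:stop} and \eqref{eq:lipschitz} give
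\[
\norm{\Phi(x)-\E\Phi(x+B_\tau)}_*\le\alpha^2/\sqrt d.
\]
By Markov's inequality, $\Pr[\tau\ne\tau_0]\le\alpha^2/\sqrt d$. Hence $\norm{\Phi-U}_*\le3\alpha^2/\sqrt d\le3\alpha^{-2s}$ everywhere. Let $\xi=\int N(0,t-1)\,d\nu(t)$. Claim \ref{claim:truncate} with $\Gamma=I$ and $A=(t-1)vv^T$ now gives
\[
\norm{\int F(G_{v,t})\,d\nu-\int U(yv)\,d\xi(y)}_*\le(2\delta+3\alpha^{-2s})\norm\nu_1.
\]

Next fix one coordinate of $U$ and expand its values on the sphere in spherical harmonics $Y_j$. These are orthogonal and satisfy $\sum_j\E_vY_j(v)^2\le1$. At the point $yv$ the coordinate equals $\sum_j(y/\alpha)^jY_j(v)$ if $|y|\le\alpha$, and it is zero otherwise. In both cases its distance in $L^2(v)$ from the polynomial $\sum_{j\le2L}(y/\alpha)^jY_j(v)$ is at most $(y/\alpha)^{2L}$. Take $\xi'$ from Lemma \ref{lem:move} with $R=\alpha/2$, and let $\zeta=\xi-\xi'$. The polynomial integrates to zero against $\zeta$. Since $\alpha^2\ge8L$,
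\[
\E_v\norm{\int U(yv)\,d\zeta(y)}_*\le n\int(y/\alpha)^{2L}d|\zeta|\le n4^{-L}\big(\norm\nu_1+\norm{\xi'}_1\big)\le\delta\big(\norm\nu_1+\norm{\xi'}_1\big).
\]
The integral against $\xi'$ has norm at most $\norm{\xi'}_1$. Adding the three bounds and using $\delta\le\alpha^{-2s}$ proves the claim.
\end{proof}

\subsection{Main Proof of Theorem \ref{thm:lower}}

\begin{proof}[Proof of Proposition \ref{prop:close}]
Let $\kappa=C_1L^{3/2}/\alpha$, where we may assume $C_1\ge8$. The integral $\int(t-1/\beta)^jd\lambda$ vanishes for $j<s$, and it has absolute value at most $2\beta^{-j}$ for all $j$. If $\kappa/\beta\le1/2$, then Claim \ref{claim:thin} with $\nu=\lambda$ gives the bound $8(\kappa/\beta)^s+6\delta$. If $\kappa/\beta>1/2$, then the trivial bound of $1$ is already $O_k((\kappa/\beta)^s)$. This proves the first statement.

The second statement asks for the bound $O_k((\kappa^2/\beta)^s)$. It follows from the first when $\kappa>1/4$, so assume $\kappa\le1/4$. Fix $2s$ equally spaced points in $[1,2]$, with Lagrange polynomials $\ell_1,\dots,\ell_{2s}$. Let $\lambda'$ give mass $\int\ell_i\,d\lambda$ to the $i$-th point. Then $\lambda$ and $\lambda'$ agree on all polynomials of degree less than $2s$, and $\norm{\lambda'}_1=O_k(\beta^{-s})$ by \eqref{eq:diff}.

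In particular $\lambda'$ annihilates polynomials of degree less than $s$. Since $8L/\alpha\le\kappa\le1/4$, Claim \ref{claim:thick} gives
\[
\E_v\norm{\int F(G_{v,t})\,d\lambda'}_*=O_k(\beta^{-s}\kappa^{2s}).
\]
For $\nu=\lambda-\lambda'$, the integral $\int(t-1/\beta)^jd\nu$ vanishes for $j<2s$. For $j\ge2s$ it has absolute value at most $2\beta^{-j}+2^j\norm{\lambda'}_1=O_k(2^j\beta^{-s})$. Claim \ref{claim:thin} gives
\[
\E_v\norm{\int F(G_{v,t})\,d(\lambda-\lambda')}_*\le O_k(\beta^{-s})\sum_{j\ge2s}(2\kappa)^j+O_k(\delta)=O_k(\beta^{-s}\kappa^{2s}).
\]
Adding the last two displays completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A family with loss $D$ satisfies \eqref{eq:bounded} and \eqref{eq:lipschitz}. By Claim \ref{claim:far} it also satisfies $\norm{F(\M_v)-F(\M_v')}_*\ge c_k/D$ for every $v$. Comparing this with Proposition \ref{prop:close} gives both bounds.
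\end{proof}

\section{Hermite Moments Achieve the Optimal Loss}\label{sec:upper}

In this section we prove the matching upper bound.

\begin{theorem}\label{thm:upper}
Let $\M,\M'$ be $(\alpha,\beta)$-regular mixtures of at most $k$ Gaussians in any dimension, and let
\[
\eta=\max_{1\le j\le4k-2}\alpha^{-j}\norm{h_j(\M)-h_j(\M')}.
\]
Then
\[
\Omega_k(\eta)\le\TV(\M,\M')\le O_k\big((\alpha^2\beta)^{2k-1}\eta\big).
\]
Consequently there are $O_k(d^{4k-2})$ polynomials of degree at most $4k-2$ that have loss $O_k((\alpha^2\beta)^{2k-1})$ with respect to the $\ell_1$ norm.
\end{theorem}

We work with $K$-combinations and set $m=2K-2$. At the end we will take $K=2k$.

\subsection{Components Close to Isotropic}

We begin with a bound that uses exponentially many moments. The differential operators in its proof are those of Liu and Moitra \cite{LM21,LM22}. We include the argument because we need a two-sided conclusion.

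\begin{lemma}\label{lem:local}
Let $\nu$ be a $K$-combination with all $|\theta_i|\le1/8$, let $g$ be the associated function, and let $\eta_0=\max_{j<2^K}\norm{h_j}$. Then
\[
\sum_{j\ge0}2^j\norm{h_j}/\sqrt{j!}=O_K(\eta_0)\qquad\text{and}\qquad\norm g_1=\Theta_K(\eta_0).
\]
\end{lemma}
\begin{proof}
Consider a series $P=\sum_jP_j(X)y^j/j!$ whose coefficients are homogeneous of consecutive degrees, and let $\mathcal N(P)=\sum_j2^j\norm{P_j}/\sqrt{j!}$. Let $\mathcal D_i=\partial_y-\mu_i(X)-\Sigma_i(X)y$. If $Q=\mathcal D_iP$, then
\begin{equation}\label{eq:recurrence}
P_{j+1}=Q_j+\mu_i(X)P_j+j\,\Sigma_i(X)P_{j-1}.
\end{equation}
Hence every partial sum $T$ of $\mathcal N(P)$ satisfies $T\le\norm{P_0}+2\mathcal N(Q)+(2\norm{\mu_i}+4\norm{\Sigma_i})T$. The last coefficient is less than $1/2$, so
\begin{equation}\label{eq:onestep}
\mathcal N(P)\le2\norm{P_0}+4\,\mathcal N(\mathcal D_iP).
\end{equation}
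Starting from \eqref{eq:gen}, apply $\mathcal D_1$ once, then $\mathcal D_2$ twice, and so on, ending with $2^{K-1}$ applications of $\mathcal D_K$. The operator $\mathcal D_i$ differentiates the polynomial in $y$ that multiplies the $i$-th exponential, and it raises the degrees of the others by at most one. So these $2^K-1$ steps annihilate the series. By \eqref{eq:recurrence}, the constant term of each intermediate series has norm $O_K(\eta_0)$. Iterating \eqref{eq:onestep} gives the first statement.

For the second, let $q=g/\phi$. By \eqref{eq:parseval}, Fact \ref{fact:gauss} and the first statement,
\[
\Omega_K(\eta_0)\le\norm q_{L^2}\le\norm q_{L^4}\le\sum_j3^{j/2}\norm{q_j}_{L^2}=O_K(\eta_0).
\]
Now use $\norm g_1=\norm q_{L^1}\le\norm q_{L^2}\le\norm q_{L^1}^{1/3}\norm q_{L^4}^{2/3}$.
\end{proof}

\subsection{Computations in One Dimension}

When $d=1$ we regard the $h_j$ as real numbers.

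\begin{lemma}\label{lem:line}
Let $d=1$ and $r>0$, and suppose that all $|\theta_i|\le r$. Then for every $j$,
\[
|h_j|\le O_{K,j}(1)\max_{l\le m}r^{j-l}|h_l|.
\]
\end{lemma}
\begin{proof}
After shrinking we may assume $r=1/8$. By \eqref{eq:parseval} it suffices to show that $q=g/\phi$ satisfies $\norm q_{L^2}=O_K(\max_{l\le m}|h_l|)$. Suppose not. Then there is a sequence of such functions $q^{(t)}$, each of norm $1$, whose Hermite coefficients of degree at most $m$ tend to zero. By Lemma \ref{lem:local}, their normalized coefficients of degree $j$ are $O_K(2^{-j})$. So a subsequence converges in $L^2$. Its limit $q$ has norm $1$ and is orthogonal to all polynomials of degree at most $m$.

By Fact \ref{fact:signs}, there are polynomials $p^{(t)}$ of degree at most $m$ and norm $1$ such that $p^{(t)}q^{(t)}\ge0$ everywhere. Along a further subsequence they converge to a nonzero polynomial $p$. Then $pq\ge0$ almost everywhere and $\int pq\,\phi=0$. This forces $q=0$, a contradiction.
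\end{proof}

\subsection{Reducing to One Dimension}

Substituting a point $Z\in\C^d$ for $X$ in \eqref{eq:gen} gives a one-dimensional combination, provided that all $\mu_i(Z)$ and $\Sigma_i(Z)$ are real. We now construct a random point with this property that also preserves norms.

\begin{lemma}\label{lem:probe}
For all $K,J$ there is an exponent $p\ge2$ such that the following holds in every dimension. Given parameters $\theta_1,\dots,\theta_K$, there is a random $Z\in\C^d$ at which all $\mu_i(Z)$ and $\Sigma_i(Z)$ are real, and such that every real homogeneous $h$ of degree at most $J$ satisfies
\[
\norm h\le2\norm{h(Z)}_{L^p}\qquad\text{and}\qquad\norm{h(Z)}_{L^{p'}}\le O_{K,J,p'}(\norm h)\quad\text{for all }2\le p'<\infty.
\]
\end{lemma}
\begin{proof}
Let $a,b_0,\dots,b_{2K}$ be independent standard Gaussian vectors. For a unit vector $u\in\R^{2K+1}$, put $b(u)=\sum_lu_lb_l$. The imaginary parts of $\mu_i(a+\ii b(u))$ and $\Sigma_i(a+\ii b(u))$ are $\mu_i^Tb(u)$ and $2a^T\Sigma_ib(u)$. These are $2K$ linear forms in $u$, so they vanish at some unit vector $u^*$, which we choose measurably. Set $Z=a+\ii b(u^*)$.

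The vector $u^*$ depends on the Gaussians, so we will take a supremum over $u$. Complex polynomials of degree at most $J$ on the unit sphere of $\R^{2K+1}$ form a finite-dimensional space. Hence there is $C=C(K,J)$ such that each of them satisfies
\begin{equation}\label{eq:sup}
\sup_u|P(u)|\le C\,\E_u|P(u)|,
\end{equation}
where $u$ is uniform on the sphere. For a fixed $u$, the vector $b(u)$ is a standard Gaussian independent of $a$. Applying \eqref{eq:sup} to $P(u)=h(a+\ii b(u))$, and then Minkowski's inequality and Fact \ref{fact:gauss}, proves the upper bound.

For the lower bound, let $b$ be a standard Gaussian independent of $a$ and let $H(x)=\E h(x+\ii b)$. By part 2 of Fact \ref{fact:gauss},
\[
\E_b|h(a+\ii b)-H(a)|^2=\sum_{l=1}^J\norm{\nabla^lH(a)}^2/l!.
\]
Apply \eqref{eq:sup} to $P(u)=h(a+\ii b(u))-H(a)$ and average over $b_0,\dots,b_{2K}$. We get
\begin{equation}\label{eq:pointwise}
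|H(a)|\le\E\big[\,|h(Z)|\ \big|\ a\,\big]+C\sum_{l=1}^J\norm{\nabla^lH(a)}.
\end{equation}
We claim that the last sum is small compared to $H$ in $L^p$ when $p$ is large. For this we use the rotation argument of Maurey and Pisier \cite{Pis86} (see also \cite{EI20}). Let $Q$ be a polynomial of degree at most $J$ with values in a Euclidean space. Then $t\mapsto Q(a\cos t+b\sin t)$ is a trigonometric polynomial of degree at most $J$ with values in $L^p$, and its norm is $\norm Q_{L^p}$ for every $t$. Bernstein's inequality bounds its derivative at $0$:
\[
\norm{\nabla Q(a)\,b}_{L^p}\le J\norm Q_{L^p}.
\]
By Jensen's inequality in $b$, the left side is at least $\norm{\nabla Q}_{L^p}$, where $\nabla Q$ is measured in Frobenius norm. If $Q$ is scalar, the left side equals $\gamma_p\norm{\nabla Q}_{L^p}$, where $\gamma_p$ is the $L^p$ norm of $N(0,1)$. Using the scalar case once and the general case $l-1$ times gives $\norm{\nabla^lH}_{L^p}\le J^l\norm H_{L^p}/\gamma_p$.

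Since $\gamma_p\to\infty$ and $C$ does not depend on $p$, we can choose $p$ so that $C\sum_{l=1}^JJ^l\le\gamma_p/2$. Taking $L^p$ norms in \eqref{eq:pointwise} then gives $\norm H_{L^p}\le2\norm{h(Z)}_{L^p}$. Finally, $\norm h\le\norm H_{L^2}\le\norm H_{L^p}$ by Fact \ref{fact:gauss}.
\end{proof}

\begin{corollary}\label{cor:compare}
In any dimension, a $K$-combination with all $|\theta_i|\le1$ satisfies, for every $j$,
\[
\norm{h_j}\le O_{K,j}(1)\max_{l\le m}\norm{h_l}.
\]
\end{corollary}
\begin{proof}
Take $Z$ and $p$ from Lemma \ref{lem:probe} with $J=\max(j,m,2)$. The numbers $h_l(Z)$ are the Hermite moments of the one-dimensional combination with real parameters $(\mu_i(Z),\Sigma_i(Z))$. Let $r=1+\sum_i(|\mu_i(Z)|+|\Sigma_i(Z)|)$. Lemma \ref{lem:line} gives
\[
|h_j(Z)|\le O_{K,j}(1)\,r^j\sum_{l\le m}|h_l(Z)|.
\]
Take $L^p$ norms and apply Cauchy--Schwarz. By Lemma \ref{lem:probe}, the left side is at least $\norm{h_j}/2$, while $\norm{r^j}_{L^{2p}}=O_{K,j}(1)$ and $\norm{h_l(Z)}_{L^{2p}}=O_{K,j}(\norm{h_l})$.
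\end{proof}

\subsection{Passing Between Scales}

For a parameter $\theta$, let $\nu^\theta=\sum_ic_i\delta_{\theta_i-\theta}$. We measure $\nu$ around $\theta$ at scale $r$ by
\[
[\nu]_{\theta,r}=\max_{0\le j\le m}r^{-j}\norm{h_j(\nu^\theta)}.
\]
This quantity is nonincreasing in $r$, and it satisfies
\begin{equation}\label{eq:scales}
[\nu]_{\theta,r'}\le(r/r')^m[\nu]_{\theta,r}\quad\text{if }r'\le r,\qquad\qquad[\nu]_{\theta',r}=O_K([\nu]_{\theta,r})\quad\text{if }|\theta'-\theta|\le r.
\end{equation}
The first inequality is immediate. For the second, changing the center multiplies \eqref{eq:gen} by the generating function of the single parameter $\theta-\theta'$, whose $j$-th coefficient has norm $O_j(r^j)$.

\begin{lemma}\label{lem:scales}
Let $\sigma>0$ and let $\nu$ be a $K$-combination with $I+\Sigma_i\succeq\sigma^2I$ for all $i$. Let $S\subseteq[K]$ be nonempty and let $g_S$ be the function associated with $\nu_S$. If $r\ge\sigma$ and $|\theta_i-\theta|\le r$ for all $i\in S$, then
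\[
\norm{g_S}_1\le O_K(1)\,(r/\sigma)^m\,[\nu_S]_{\theta,r}.
\]
\end{lemma}
\begin{proof}
We use induction on $|S|$. Assume $1\in S$. Let $\Delta$ be the diameter of $\{\theta_i\}_{i\in S}$ and let $r'=\max(\Delta,\sigma)$, so that $r'\le2r$. By \eqref{eq:scales} we have $[\nu_S]_{\theta_1,r'}\le O_K(1)(r/r')^m[\nu_S]_{\theta,r}$. It therefore suffices to prove the lemma with $(\theta_1,r')$ in place of $(\theta,r)$.

First suppose $\Delta\le\sigma/8$, which covers the base case. Then $r'=\sigma$, and
\[
g_S=N\big(\mu_1,I+\Sigma_1-\sigma^2I\big)*\sum_{i\in S}c_iN\big(\mu_i-\mu_1,\sigma^2I+\Sigma_i-\Sigma_1\big).
\]
Convolving with a probability measure does not increase the $L^1$ norm. After dividing the coordinates by $\sigma$, the second factor is the function associated with $\nu_S^{\theta_1}$ shrunk by $\sigma$, whose parameters have size at most $1/8$. By Lemma \ref{lem:local} and Corollary \ref{cor:compare}, its $L^1$ norm is $O_K([\nu_S]_{\theta_1,\sigma})$.

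Now suppose $\Delta>\sigma/8$, so that $r'\le8\Delta$. The graph on $S$ that joins parameters at distance less than $\Delta/K$ is disconnected, since otherwise the diameter would be less than $\Delta$. So $S$ splits into two nonempty parts $S_1,S_2$ at distance at least $r'/(8K)$ from each other. Center at $\theta_1$, shrink by $r'$, and apply Fact \ref{fact:split} followed by Corollary \ref{cor:compare}. This gives
\[
[\nu_{S_1}]_{\theta_1,r'}+[\nu_{S_2}]_{\theta_1,r'}=O_K\big([\nu_S]_{\theta_1,r'}\big).
\]
We conclude by applying the induction hypothesis to $S_1$ and $S_2$. The induction has depth at most $K$, so the constant depends only on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The function $g=\M-\M'$ is associated with a combination $\nu$ with $K=2k$, $m=4k-2$ and $h_0=0$. All $|\theta_i|\le\alpha$, and $[\nu]_{0,\alpha}=\eta$. Lemma \ref{lem:scales} with $\sigma=\beta^{-1/2}$ gives
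\[
\norm g_1\le O_k(1)\,(\alpha\sqrt\beta)^{4k-2}\,\eta.
\]
For the other direction, convolve $g$ with $N(0,(64\alpha^2-1)I)$ and divide the coordinates by $8\alpha$. This does not increase the $L^1$ norm, and it produces the function associated with $\nu$ shrunk by $8\alpha$. Since $m<2^K$, Lemma \ref{lem:local} gives $\norm g_1=\Omega_k([\nu]_{0,8\alpha})=\Omega_k(\eta)$.

Finally, up to a factor depending on $k$, the quantity $\eta$ is the Euclidean norm of a vector of $O_k(d^{4k-2})$ integrals of polynomials against $g$. Euclidean space of dimension $n$ embeds linearly into $\ell_1^{O(n)}$ with constant distortion \cite{FLM77}. Composing with this embedding and rescaling gives the test functions in the last statement.
\end{proof}

\section{Consequences for Robust Learning}\label{sec:consequences}

We end by showing what happens when either restriction in \cite{LM22} is dropped. First we keep the conditioning assumption but do not cluster.

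\begin{corollary}
Suppose that $n$ test functions observe, with loss $D$, the Gaussians on $\R^d$ whose mean has norm at most $\sqrt d$ and whose covariance lies between $I/2$ and $2I$. Then $\log(2nd)=\Omega(d^{1/3}/D^{2/3})$.
\end{corollary}
\begin{proof}
These are exactly the $(\sqrt d,2)$-regular Gaussians, and $\Lambda\le\log(2nd)$. By Theorem \ref{thm:lower} with $k=1$, either $\Lambda=\Omega(d)$ or $D=\Omega(\sqrt d/\Lambda^{3/2})$. Since $D\ge1$, the bound follows in both cases.
\end{proof}

Next we let the conditioning grow. For any test functions $F$ and any norm, define
\[
\omega(\eps)=\sup\big\{\norm{F(\M)-F(\M')}_*:\ \M,\M'\text{ are regular $k$-mixtures and }\TV(\M,\M')\le\eps\big\}.
\]
An adversary who can move the distribution by $\eps$ in total variation can replace $\M$ by $\M'$. So no estimator of $F(\M)$ can guarantee an error below $\omega(\eps)/2$.

\begin{corollary}
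For every $k\ge2$ there is a constant $C_k'$ such that the following holds for all $\eps\in(0,1)$. Suppose that
\[
C_k'\Lambda\le\alpha^2\le d\qquad\text{and}\qquad\alpha\beta\ge C_k'\,\Lambda^{3/2}\,\eps^{-1/(2k-1)}.
\]
Then for every family of $n$ test functions and every norm, there are regular $k$-mixtures with
\[
\TV(\M,\M')=c_k\qquad\text{and}\qquad\norm{F(\M)-F(\M')}_*\le\omega(\eps)/2.
\]
\end{corollary}
\begin{proof}
For regular Gaussians $G,G'$, comparing $G$ with $(1-\eps)G+\eps G'$ gives $\norm{F(G)-F(G')}_*\le\omega(\eps)/\eps$. If $\omega(\eps)$ is $0$ or $\infty$, then any pair $\M_v,\M_v'$ works. Otherwise \eqref{eq:bounded} holds once we divide the norm by $\omega(\eps)/\eps$. By Proposition \ref{prop:close}, some $v$ satisfies
\[
\norm{F(\M_v)-F(\M_v')}_*\le\frac{\omega(\eps)}\eps\cdot O_k(1)\left(\frac{\Lambda^{3/2}}{\alpha\beta}\right)^{2k-1},
\]
which is at most $\omega(\eps)/2$ when $C_k'$ is large. Claim \ref{claim:far} gives the distance.
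\end{proof}

In this range, a mixture can match the measurements to within the best accuracy that can be guaranteed and still be at constant distance from the truth.

\end{document}
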